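\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paperwidth=8.5in,textwidth=6in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\esssup}{ess\,sup}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\rd}{\,\mathrm{d}}

\title{Optimal rates and exact constants for guaranteed confidence intervals in randomized quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an integrand $f$ takes values in $[0,1]$ and that its average over $n$ scrambled Sobol' points has variance at most $\sigma_0^2n^{-\theta}$. Jain, Hickernell, Owen and Sorokin showed that an oracle dividing $N$ evaluations among independent replicates gets a guaranteed $1-\alpha$ confidence interval of width $O(N^{-\theta/(\theta+1)})$. We optimize over all sampling methods, adaptive or not, whose coverage is guaranteed for every $[0,1]$-valued integrand. In every dimension and for every $\theta>1$ other than $2$, we find the best rate and the exact constant. For $1<\theta<2$ and budgets just above a power of two, the minimax expected width is asymptotic to $2z_{1-\alpha/2}\sigma_0N^{-\theta/2}$. This is the Gaussian width, and we attain it by rerandomizing the scramble, without assuming a central limit theorem. For $\theta>2$ we attain width $(\kappa(f)+o(1))\log(1/\alpha)/N$ for an explicit $\kappa(f)\in[1,2]$. No method, even one designed for that particular $f$, can confine its interval to a shorter range around the integral. Our procedures do not use $\theta$ or $\sigma_0$.
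\end{abstract}

\section{Introduction}

We ask how narrow a confidence interval for an integral can be when its coverage must hold at every sample size and for every integrand with values in $[0,1]$. We measure the width on integrands for which randomized quasi-Monte Carlo (RQMC) is effective, meaning that $n$ scrambled Sobol' points give a variance of at most $\sigma_0^2n^{-\theta}$ with $\theta>1$. The method is not told that this bound holds.

The question comes from Jain, Hickernell, Owen and Sorokin \cite{jhos}. They split $N$ evaluations into $R$ independent replicates of $n=N/R$ points and apply an interval for bounded means to the $R$ averages. Their main theorem is that Bennett's interval is narrowest at $n=\Theta(N^{1/(\theta+1)})$, where its width is $\Theta(N^{-\theta/(\theta+1)})$. Intervals for bounded means that improve on the betting intervals of \cite{wsr} and attain the Gaussian constant are now available \cite{austern,martinez,ming}. Applied to replicates they do not change the exponent, because an interval that treats $R$ averages as arbitrary $[0,1]$-valued variables needs a width of order at least $1/R$.

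Other approaches rest on different assumptions. The intervals of \cite{loh,naka} have asymptotic coverage, and those of \cite{hick} require a known bound on the kurtosis. Kunsch and Rudolf \cite{kr} and Kunsch \cite{kunsch} find the optimal order of error at a given confidence level for integrands known to lie in a smoothness ball.

We borrow several ideas. Subtracting a learned approximation, and proving lower bounds with random integrands, go back to Bakhvalov \cite{bakh}. Our approximation step is the iterative method of \cite{ww,krieg}. Sampling in proportion to the largest possible error and then betting is used in auditing \cite{stark,shekhar}, and the way we avoid splitting $\alpha$ between two tails is due to Pratt \cite{pratt}. Rerandomization comes from experimental design \cite{morgan}. Our use of it is guided by the principle that low rank components are what keep a polynomial in independent variables from being normal \cite{de,jones}. To our knowledge the two optimal constants, and the rerandomized scramble that attains one of them, are new.

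Section~\ref{sec:notation} defines the problem and recalls the properties of Sobol' points that we use. Section~\ref{sec:main} has the results. For $\theta>2$, Theorem~\ref{thm:smooth} attains width $\kappa(f)\log(1/\alpha)/N$ to first order and Theorem~\ref{thm:spike} is the corresponding lower bound. For $1<\theta<2$, Theorems~\ref{thm:rough} and~\ref{thm:gauss} identify the minimax expected width as $2z_{1-\alpha/2}\sigma_0N^{-\theta/2}$, whose constant does not depend on the dimension. At $\theta=2$ we determine the width only up to logarithmic factors. Section~\ref{sec:examples} evaluates the constants for two integrands from \cite{jhos}, and Section~\ref{sec:discussion} describes what remains open.

\section{Background and notation}\label{sec:notation}

An integrand is a Borel function $f:[0,1]^d\to[0,1]$, and $\mu=\int f(\bsx)\rd\bsx$. We fix $0<\alpha<1$ and write $L=\log(1/\alpha)$ and $z=z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$. The variable $Z$ is standard normal, $\|\cdot\|$ is an $L^2$ norm, and $n=2^m$. The notation $\tilde O$ hides powers of $\log n$. Implied constants may depend on $d$, $\alpha$ and the Sobol' sequence, and on $\theta$ and $\sigma_0$ when the variance bound is assumed.

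\subsection{Valid intervals}

A procedure with budget $N$ evaluates $f$ at no more than $N$ points and returns an interval $[A,B]$ of width $W=B-A$. Each point may depend on earlier values and on a random seed. The procedure is \emph{valid} if
\[
\Pr(A\le\mu\le B)\ge1-\alpha\quad\text{for every integrand $f$.}
\]
Our constructions are described for large $m$. Below a threshold that does not depend on $f$, they may return any valid interval.

\subsection{Scrambled Sobol' points}

Let $e_j$ be the degree of the polynomial that generates coordinate $j$ of a Sobol' sequence, with $e_1=1$, and let $t=\sum_j(e_j-1)$. We use three facts, all preserved by scrambling.
\begin{enumerate}
\item[(S1)] Each dyadic box of volume $2^{t-m}$ holds exactly $2^t$ of the first $2^m$ points \cite{sobol}.
\item[(S2)] If $e_j$ divides $k_j$ for all $j$, then each dyadic box with sides $2^{-k_j}$ holds exactly one of the first $2^{|\bsk|}$ points, where $|\bsk|=\sum_jk_j$. This is the $(0,\boldsymbol e,d)$-sequence property of generalized Niederreiter sequences, which include those of Sobol' \cite{tezuka}.
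\item[(S3)] Each dyadic interval of length $2^{-m}$ holds the first coordinate of exactly one of the first $2^m$ points. This is a special case of (S2).
\end{enumerate}

The nested uniform scramble \cite{owen95} applies an independent uniform automorphism $\pi_j$ of the tree of dyadic intervals to each coordinate $j$. For the scrambled points $\bsx_1,\dots,\bsx_n$ put
\[
\hat\mu=\frac1n\sum_{i=1}^nf(\bsx_i),\qquad
\err(h)=\frac1n\sum_{i=1}^nh(\bsx_i)-\int h,\qquad
\sigma_n^2=\var(\hat\mu).
\]
The random linear scramble of \cite{mat} has the same $\sigma_n^2$. We relax the working model of \cite{jhos} to an inequality:
\[
\cf(\theta,\sigma_0)=\bigl\{\text{integrands }f\mid \sigma_n^2\le\sigma_0^2n^{-\theta}\text{ for }n=1,2,4,\dots\bigr\}.
\]

In one variable let $P_k$ average over dyadic intervals of length $2^{-k}$, and let $\Delta_0=P_0$ and $\Delta_k=P_k-P_{k-1}$. The tensor product $\Delta_{\bsk}$ projects onto the Haar functions of shape $\bsk$. There are at most $2^{|\bsk|}$ of them, their supports are congruent boxes that tile the cube, and each has constant modulus on its support. Owen \cite{owen97} shows that
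\begin{equation}\label{eq:gain}
n\sigma_n^2=\sum_{\bsk\ne\boldsymbol0}\Gamma_{\bsk}\|\Delta_{\bsk}f\|^2,\qquad
\Gamma_{\bsk}=\frac1n\sum_{i,i'}\prod_{j:k_j\ge1}\bigl(2\chi_{ii'j}(k_j)-\chi_{ii'j}(k_j-1)\bigr)\ge0,
\end{equation}
where $\chi_{ii'j}(k)$ is $1$ if $x_{ij}$ and $x_{i'j}$ share their first $k$ binary digits and is $0$ otherwise.

\section{Asymptotically optimal confidence intervals}\label{sec:main}

\subsection{A pilot approximation}

Both of our procedures start by spending a vanishing fraction of the budget on approximating $f$. A small RQMC variance is enough to make that possible.

\begin{lemma}\label{lem:pilot}
For large $m$, at most $n/m$ evaluations yield a combination $g$ of Haar functions of shapes $|\bsk|\le m-t$ such that $\|g\|_\infty\le(m+1)^d$ for every integrand, and
\[
\e\|f-g\|^2=\tilde O(n^{1-\theta}+n^{-4})\quad\text{uniformly on }\cf(\theta,\sigma_0).
\]
The construction does not use $\theta$ or $\sigma_0$.
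\end{lemma}

\begin{proof}
Suppose that $|\bsk|\ge m+t+d$. Rounding each $\max(k_j-1,0)$ down to a multiple of $e_j$ leaves a sum of at least $|\bsk|-\sum_je_j\ge m$. By (S2), no two of the $n$ points share that many digits in every coordinate. So only the terms $i=i'$ survive in~\eqref{eq:gain}, and $\Gamma_{\bsk}=1$. Therefore, for every $m\ge0$,
\begin{equation}\label{eq:tail}
\sum_{|\bsk|\ge m+t+d}\|\Delta_{\bsk}f\|^2\le n\sigma_n^2.
\end{equation}

Let $\ell$ be the largest integer with $8m^2(m+1)^d2^\ell\le n$. Let $\psi$ range over the $D\le(m+1)^d2^\ell$ orthonormal Haar functions with $|\bsk|\le\ell$, so that $\sum_\psi\psi^2\equiv D$. The projection $f_\ell$ of $f$ on their span has $\|f-f_\ell\|^2=\tilde O(n^{1-\theta})$, by~\eqref{eq:tail} with $\ell+1-t-d$ in place of $m$.

Start with $g_0=0$. To get $g_{r+1}$, add to the coefficient of each $\psi$ in $g_r$ the average of $(f-g_r)\psi$ over a common sample of $4D$ fresh independent uniform points. Then clip that coefficient to $[-\|\psi\|_1,\|\psi\|_1]$. Before clipping, the coefficients are unbiased for those of $f_\ell$, with total variance at most $\|f-g_r\|^2/4$. Clipping cannot increase their errors. Hence
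\[
\e\|f-g_{r+1}\|^2\le\|f-f_\ell\|^2+\tfrac14\,\e\|f-g_r\|^2,
\]
and $g=g_{2m}$ has the stated error at a cost of $8mD\le n/m$. Since $\|\psi\|_1\|\psi\|_\infty=1$, each shape contributes at most $1$ to $\|g\|_\infty$.
\end{proof}

Put $h=f-g$ and $\tau=\|h\|^2$. We evaluate $h$ at $\lfloor n/m\rfloor$ further independent uniform points. Let $c$ be $\int g$ plus the sample mean of $h$. Let $\hat\tau$ and $\hat\tau_j(I)$ be the sample means of $h^2$ and $h^21\{x_j\in I\}$, and let $\tau_j(I)=\int h^21\{x_j\in I\}$. We call all of this the \emph{pilot}. It costs at most $2n/m$ evaluations.

Let $\cg$ be the event that
\begin{equation}\label{eq:good}
\tau_j(I)\le2\hat\tau_j(I)+80m\|h\|_\infty^2/\lfloor n/m\rfloor=2\hat\tau_j(I)+\tilde O(1/n)
\end{equation}
for all $j$ and all dyadic $I$ of length at least $1/n$. By Chernoff's lower tail bound, each of these inequalities fails with probability at most $e^{-10m}$. There are fewer than $2dn$ of them, so $\Pr(\cg)\ge1-n^{-10}$ for large $m$ and every integrand.

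\subsection{The case $\theta>2$}

For $0<w<1$ define
\[
J_f(w)=\int\max\Bigl(\frac{1-f(\bsx)}w,\frac{f(\bsx)}{1-w}\Bigr)\rd\bsx
\quad\text{and}\quad\kappa(f)=\inf_{0<w<1}J_f(w).
\]
The maximum is at least $1$, and $J_f(1/2)\le2$, so $1\le\kappa(f)\le2$. The function $J_f$ is strictly convex. When $0<\mu<1$ it diverges at both ends and has a unique minimizer $w_*$.

After the pilot, the main danger is a small unseen set on which $f$ jumps to $0$ or to $1$. We sample most heavily where such a jump would matter most. Take $n\le N<2n$, run the pilot, and let $M\sim N$ be the remaining budget. Let $\bar g$ be $g$ clipped to $[0,1]$ and let $w$ minimize $J_{\bar g}$ over $[1/m,1-1/m]$. Set
\[
b=wJ_{\bar g}(w),\qquad a=(1-w)J_{\bar g}(w),\qquad q=\max\Bigl(\frac{1-\bar g}b,\frac{\bar g}a\Bigr).
\]
Then $q\ge1/2$ is a probability density and $a,b\in[1/m,2]$. Let $Y_1,\dots,Y_M$ be the values of $(f-\bar g)/q$ at independent draws from $q$. With $\lambda=1-1/m$ put
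\begin{align*}
A_0&=\int\bar g-\frac a{\lambda M}\Bigl(L-\sum_{i=1}^M\log(1+\lambda Y_i/a)\Bigr),\\
B_0&=\int\bar g+\frac b{\lambda M}\Bigl(L-\sum_{i=1}^M\log(1-\lambda Y_i/b)\Bigr),
\end{align*}
and return $A=\min(A_0,c)$ and $B=\max(B_0,c)$.

\begin{theorem}\label{thm:smooth}
This procedure is valid. If $f\in\cf(\theta,\sigma_0)$ with $\theta>2$ and $0<\mu<1$, then
\[
N(B-\mu)\to w_*\kappa(f)L\quad\text{and}\quad N(\mu-A)\to(1-w_*)\kappa(f)L
\]
in $L^1$ as $N\to\infty$. In particular, $\e(W)\sim\kappa(f)\log(1/\alpha)/N$.
\end{theorem}

\begin{proof}
Condition on the pilot. The $Y_i$ lie in $[-a,b]$ and have mean $\delta=\mu-\int\bar g$. The positive variable $e^{\lambda M\delta/b}\prod_i(1-\lambda Y_i/b)$ has mean at most $1$, and it exceeds $1/\alpha$ exactly when $\mu>B_0$. So $\Pr(\mu>B_0)\le\alpha$, and likewise $\Pr(\mu<A_0)\le\alpha$. If $\mu\ge c$ then only the upper limit can fail, and otherwise only the lower one can. This proves validity.

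For $y\le\lambda$ we have $0\le-\log(1-y)-y\le y^2/(1-y)\le my^2$. Thus
\[
0\le B_0-\int\bar g-\frac1M\sum_iY_i-\frac{bL}{\lambda M}\le\frac{m^2}M\sum_iY_i^2,
\]
with a similar bound for $A_0$. Given $g$, we have $\e(Y_i^2)\le2\tau$ and $\e(c-\mu)^2=\tilde O(\tau/N)$. It follows that
\begin{equation}\label{eq:ends}
\e\Bigl(\Bigl|B-\mu-\frac{bL}{\lambda M}\Bigr|+\Bigl|\mu-A-\frac{aL}{\lambda M}\Bigr|\Bigm| g\Bigr)=\tilde O\bigl(\sqrt{\tau/N}+\tau\bigr).
\end{equation}
For $\theta>2$ the right side has mean $o(1/N)$, by Lemma~\ref{lem:pilot}. On $[1/m,1-1/m]$ we have $|J_{\bar g}-J_f|\le m\sqrt\tau$, which tends to $0$ in probability. So the bounded variables $b$ and $a$ tend in probability to $w_*\kappa(f)$ and $(1-w_*)\kappa(f)$.
\end{proof}

For $\theta=2$, equation~\eqref{eq:ends} gives $\e(W)=\tilde O(1/N)$. The next lower bound needs no smoothness, and the procedure in it may be designed for the given $f$.

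\begin{theorem}\label{thm:spike}
Fix an integrand with $0<\mu<1$, and any valid procedures with budgets $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\Pr(\mu-v/N\le A\text{ and }B\le\mu+u/N)\to1$ for constants $u,v>0$, then $u+v\ge\kappa(f)L$.
\item[(b)] There is an absolute constant $C$ such that $\liminf N\e(W)\ge\kappa(f)(L-3\log L-C)$ for all $\alpha$ below a threshold depending on $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a Borel set $S$ put $\beta_+=\int_S(1-f)$ and $\beta_-=\int_{S^c}f$. Let $N_S$ count the evaluations in $S$ when the procedure runs on $f$. We first show that if $\beta_+>0$ and $0<\epsilon<1$, then
\begin{equation}\label{eq:spike}
\e\bigl((1-\epsilon)^{N_S}1\{B<\mu+\epsilon\beta_+\}\bigr)\le\alpha.
\end{equation}
Cut $S$ into $r$ pieces with equal integrals of $1-f$, and mark each independently with probability $\epsilon$. Let $f'$ equal $1$ on the marked pieces and $f$ elsewhere. Given the seed, the run on $f$ avoids all marked pieces with probability at least $(1-\epsilon)^{N_S}$, and then the run on $f'$ is identical. Validity at $f'$ gives, for $\delta>0$,
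\[
\e\bigl((1-\epsilon)^{N_S}1\{B<\mu+\epsilon\beta_+-\delta\}\bigr)\le\alpha+\Pr\Bigl(\int f'<\mu+\epsilon\beta_+-\delta\Bigr).
\]
Letting $r\to\infty$ and then $\delta\to0$ proves~\eqref{eq:spike}. The analogous bound holds for $A$, with $S^c$ and $\beta_-$.

For (a), take $\epsilon=u'/(N\beta_+)$ with $u'>u$. The indicator in~\eqref{eq:spike} tends to $1$ in probability, so Jensen's inequality gives $(1-\epsilon)^{\e N_S}\le\alpha+o(1)$. Letting $u'\downarrow u$, and treating $A$ in the same way,
\begin{equation}\label{eq:count}
\liminf\e(N_S)/N\ge L\beta_+/u\quad\text{and}\quad\liminf\e(N_{S^c})/N\ge L\beta_-/v.
\end{equation}
These are trivial when $\beta_\pm=0$. Adding them for $S=\{(1-f)/u\ge f/v\}$ gives
\[
1\ge L\int\max\Bigl(\frac{1-f}u,\frac fv\Bigr)=\frac L{u+v}J_f\Bigl(\frac u{u+v}\Bigr)\ge\frac{\kappa(f)L}{u+v}.
\]

For (b), let $S_r$ be nested sets of volume $r\in[0,1]$ carrying the smallest values of $f$. For $S=S_r$ the ratio $y(r)=\sqrt{\beta_-}/(\sqrt{\beta_+}+\sqrt{\beta_-})$ is well defined because $0<\mu<1$, and it moves continuously from $1$ to $0$. So for some $r$ it is an $r$-quantile of $f(\bsx)$. Fix that $S=S_r$. Then $f\le y$ on $S$ and $f\ge y$ off $S$, almost everywhere. Both $\beta_\pm$ are positive, since $y\in\{0,1\}$ would force $\mu=y$. Also
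\[
\kappa(f)\le J_f(1-y)=\frac{\beta_+}{1-y}+\frac{\beta_-}y=(\sqrt{\beta_+}+\sqrt{\beta_-})^2.
\]
Put $p=N_S/N$, $U=N(B-\mu)/\beta_+$ and $V=N(\mu-A)/\beta_-$. Apply~\eqref{eq:spike} with $\epsilon=i/N$ on the event $i-1\le U<i$, and sum over $1\le i\le L^2+1$. This gives
\[
\e\bigl(e^{-pU}1\{0\le U\le L^2\}\bigr)\le(e+o(1))(L^2+1)\alpha.
\]
With $L'=L-3\log L$, the event $\{0\le U\le L^2,\ pU<L'\}$ therefore has probability $O(1/L)$. The same holds for $V$ and $1-p$. Outside these two events and the event of noncoverage, there are two possibilities. Either $NW\ge\min(\beta_+,\beta_-)L^2$, which exceeds $\kappa(f)L$ for small $\alpha$, or
\[
NW=\beta_+U+\beta_-V\ge L'\Bigl(\frac{\beta_+}p+\frac{\beta_-}{1-p}\Bigr)\ge L'(\sqrt{\beta_+}+\sqrt{\beta_-})^2.
\]
Hence $\liminf N\e(W)\ge(1-O(1/L))\kappa(f)L'$.
\end{proof}

Theorem~\ref{thm:smooth} attains the bound in (a) at every $\alpha$. By (b), it is also optimal for expected width up to a factor that tends to $1$ as $\alpha\to0$.

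Nonuniform sampling is in general necessary. If every point is marginally uniform, as in any RQMC design, then $\e(N_S)\le N\operatorname{vol}(S)$. Then~\eqref{eq:count} forces $u\ge L\esssup(1-f)$ and $v\ge L\esssup f$.

\subsection{The case $1<\theta<2$}

Here we aim for the interval $\hat\mu\pm z\sigma_n$ from a single net that uses nearly the whole budget. We must estimate the variance without replicates, and we must justify the Gaussian quantile uniformly over all integrands. The first ingredient is a crude moment bound, proved by the usual symmetrization of degenerate $U$-statistics \cite{glz}.

\begin{lemma}\label{lem:fourth}
Uniformly over bounded Borel functions $h$,
\[
\e\bigl(\err(h)^4\bigr)=\tilde O\bigl((\|h\|^2/n+\|h\|_\infty^2/n^2)^2\bigr).
\]
\end{lemma}

\begin{proof}
For $\bsk\in\{0,\dots,m+1\}^d$ define $h_{\bsk}$ like $\Delta_{\bsk}h$, but with $\mathrm{Id}-P_m$ in place of $\Delta_{m+1}$. These $\tilde O(1)$ functions sum to $h$, with $\|h_{\bsk}\|\le\|h\|$ and $\|h_{\bsk}\|_\infty\le2^d\|h\|_\infty$. By (S1), $\err(h_{\bsk})=0$ when $|\bsk|\le m-t$.

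Let $|\bsk|>m-t$ and $u=\{j\mid k_j\ge1\}$. Condition on $\pi_j$ for $j\notin u$ and on the first $k_j-1$ levels of $\pi_j$ for $j\in u$. This determines which points lie in each box $E=\{\bsx\mid x_j\in I_j,\ j\in u\}$, where $I_j$ is dyadic of length $2^{1-k_j}$. There are at most $2^{t+d}$ such points by (S1). The sum $H_E=\sum_{\bsx_i\in E}h_{\bsk}(\bsx_i)$ depends only on the independent scrambles within the intervals $I_j$, and it has mean zero in each one of them separately.

Let $p\in\{2,4\}$. Symmetrizing in one coordinate at a time multiplies $H_E$ by a product $\prod_{j\in u}\varepsilon_{j,I_j}$ of independent signs, at the cost of a factor $2^d$ in the $L^p$ norm. Khintchine's inequality in each coordinate then gives
\[
\e\Bigl(\sum_ih_{\bsk}(\bsx_i)\Bigr)^p\le C\,\e\Bigl(\sum_EH_E^2\Bigr)^{p/2}\le C'\,\e\Bigl(\sum_ih_{\bsk}(\bsx_i)^2\Bigr)^{p/2}.
\]
The case $p=2$ shows that $\e(\err(h)^2)=\tilde O(\|h\|^2/n)$ for all $h$. Applying that to $h_{\bsk}^2$ bounds the right side for $p=4$ by $\tilde O(n^2\|h\|^4+n\|h\|^2\|h\|_\infty^2)$. Minkowski's inequality over $\bsk$ completes the proof.
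\end{proof}

The second ingredient is a general rerandomization. Let $\omega=(\omega_1,\dots,\omega_d)$, where each group $\omega_j$ consists of finitely many blocks and all blocks are independent. Call $F(\omega)$ \emph{multi-additive} if, for each $j$, it is a sum of terms that each involve at most one block of group $j$. Let $\omega^{(i)}$ be $\omega$ with block $i$ replaced by an independent copy, and put
\[
D_iF=F(\omega)-F(\omega^{(i)})\quad\text{and}\quad\iota(F)=\sum_i\e\bigl((D_iF)^4\bigr).
\]
Let $\e_j$ integrate out group $j$ and let $\e_{>j}$ integrate out all later groups. For parameters $\lambda_j>0$ and $0<\eta_j<1$ define
\begin{equation}\label{eq:rho}
X_jF=(\mathrm{Id}-\e_j)(\mathrm{Id}-\e_{>j})F,\quad Q_j=\e_{>j}\bigl((X_jF)^2\bigr),\quad\rho_j=\eta_j+(1-\eta_j)e^{-\lambda_jQ_j/2}.
\end{equation}
The \emph{tilted law} draws $\omega_1,\dots,\omega_d$ in turn, redrawing $\omega_j$ until it is accepted, with acceptance probability $\rho_j$. Under that law $\phi(F)$ has mean
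\[
\Psi_\phi(F)=\e\Bigl(\phi(F)\prod_j\frac{\rho_j}{\e_j\rho_j}\Bigr).
\]
To see the purpose, suppose that $F$ is the product of a normalized sum over group 1 and one over group 2. Then $F$ is far from normal, and the tilt pushes the first factor toward zero.

Let $\cc$ be the set of functions $\phi\in C^3(\mathbb R)$ that are bounded by $1$ along with their first three derivatives. Put $M_\phi(r)=\min_{0\le v\le r}\e\,\phi(\sqrt vZ)$. This is nonincreasing in $r$, with Lipschitz constant $1/2$.

\begin{lemma}\label{lem:tilt}
For all $d$, $R>0$ and $\epsilon>0$ there are parameters $\lambda_j,\eta_j$ and a $\delta>0$ such that
\[
\Psi_\phi(F)\ge M_\phi(\|F\|^2)-\epsilon
\]
for every $\phi\in\cc$ and every multi-additive $F$ with $\e(F)=0$, $\|F\|^2\le R$ and $\iota(F)\le\delta$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. It suffices to get the bound with $10\epsilon$ in place of $\epsilon\le1$. Take the parameters for groups $2,\dots,d$, and a threshold $\delta'$, from the induction hypothesis for $(R+1,\epsilon)$. They define $\Psi_\phi(w)$ for every $w\in H=L^2(\omega_2,\dots,\omega_d)$. We will choose $\lambda=\lambda_1$, then $\eta_1$, then $\delta$.

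\emph{Smoothness.} The map $x\mapsto e^{-\lambda_j\|x\|^2/2}$ on a Hilbert space has bounded derivatives of every order, and $\e_j\rho_j\ge\eta_j$. The product rule and the inequalities of H\"older and Jensen give
\begin{equation}\label{eq:smooth}
\Bigl|\frac{\mathrm d^k}{\mathrm ds^k}\Psi_\phi(w+sy)\Bigr|\le C'\,\e\Bigl(|y|^k+\sum_{j\ge2}\bigl(\e_{>j}(X_jy)^2\bigr)^{k/2}\Bigr)\le C\,\e|y|^k
\end{equation}
for $k=1,2,3$, except that for $k=1$ the last bound is $C\|y\|$. Here $C$ depends only on the parameters already chosen. The first two derivatives are bounded linear and quadratic forms in $y\in H$.

\emph{Gaussian replacement.} Write $F=\bar w+Y$ with $\bar w=\e_1F\in H$. By multi-additivity, $Y=\sum_iY_i$ is a sum of independent centered $H$-valued variables, one for each block of group 1. Let $\Pi$ be the projection in $H$ that removes the mean, and let $\rho(y)=\eta_1+(1-\eta_1)e^{-\lambda\|\Pi y\|^2/2}$. Then
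\begin{equation}\label{eq:ratio}
\Psi_\phi(F)=\e\bigl(\rho(Y)\Psi_\phi(\bar w+Y)\bigr)/\e\,\rho(Y).
\end{equation}
Taking expectations over all groups, $\sum_i\e(Y_i^2)\le R$, and $\sum_i\e(Y_i^4)\le\iota(F)$ by Jensen's inequality. Hence $\sum_i\e|Y_i|^3\le\sqrt{R\delta}$. Following Lindeberg's method, as in \cite{moo}, replace the $Y_i$ one at a time by independent centered Gaussian elements of $H$ with the same covariances. This multiplies $\e(Y_i^4)$ by at most $3$. The Taylor terms of orders one and two have unchanged means. By~\eqref{eq:smooth}, the ratio~\eqref{eq:ratio} changes by at most a multiple of $\sqrt{R\delta}$ that depends only on the parameters. This is at most $\epsilon$ for small $\delta$.

\emph{The tilt.} Now $Y$ is Gaussian, with covariance $\Sigma$ say. We have $\e\,\rho(Y)\ge e^{-\lambda R/2}$ by Jensen's inequality. With $\eta_1=\epsilon e^{-\lambda R/2}$, replacing $\rho(y)$ by $e^{-\lambda\|\Pi y\|^2/2}$ changes~\eqref{eq:ratio} by at most $2\epsilon$. The ratio becomes $\e\,\Psi_\phi(\bar w+\tilde Y)$, where $\tilde Y$ is centered Gaussian with covariance
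\[
\Sigma^{1/2}(\mathrm{Id}+\lambda\Sigma^{1/2}\Pi\Sigma^{1/2})^{-1}\Sigma^{1/2}\le\Sigma.
\]
The covariance of $\Pi\tilde Y$ is $\Pi\Sigma\Pi(\mathrm{Id}+\lambda\Pi\Sigma\Pi)^{-1}$, which has norm at most $1/\lambda$.

\emph{Decoupling.} Write $\tilde Y=a+\Pi\tilde Y$, where $a$ is a Gaussian scalar with some variance $v$. Regression on $a$ gives $\Pi\tilde Y=a\beta+X$ with $\beta\in H$ and $X$ independent of $a$. Both $v\|\beta\|^2$ and the norm of the covariance $\Sigma_X$ of $X$ are at most $1/\lambda$, and $\Sigma_X\le\Pi\Sigma\Pi$. Dropping $a\beta$ costs at most $C/\sqrt\lambda$, which is at most $\epsilon$ for large $\lambda$. Adding a constant to a function does not change its tilted law. So with $w=\bar w+X$,
\[
\e\,\Psi_\phi(w+a)=\e\,\Psi_{\phi_v}(w),\quad\text{where }\phi_v(x)=\e\,\phi(x+\sqrt vZ)\text{ and }\phi_v\in\cc.
\]

\emph{Induction.} The multi-additive functions form a closed subspace of $H$, so $w$ is almost surely multi-additive with mean zero. Also
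\[
\e\|w\|^2\le\|F\|^2-v\quad\text{and}\quad\var(\|w\|^2)=4\langle\bar w,\Sigma_X\bar w\rangle+2\tr(\Sigma_X^2)\le4R/\lambda.
\]
Let $i$ be a block in a later group. At almost every fixed argument, $D_iw$ is Gaussian with mean $D_i\bar w$ and variance at most that of $D_iY$, because $\Sigma_X\le\Pi\Sigma\Pi$. Its fourth moment is then at most $3(\e_1(D_iF)^2)^2\le3\e_1(D_iF)^4$. Thus $\e\,\iota(w)\le3\delta$.

For large $\lambda$ and small $\delta$, it follows that $\|w\|^2\le\|F\|^2-v+\epsilon$ and $\iota(w)\le\delta'$ with probability at least $1-2\epsilon$. On that event the induction hypothesis gives
\[
\Psi_{\phi_v}(w)\ge M_{\phi_v}(\|w\|^2)-\epsilon\ge M_\phi(\|F\|^2+\epsilon)-\epsilon\ge M_\phi(\|F\|^2)-2\epsilon.
\]
The exceptional event costs at most $4\epsilon$, and the losses total at most $10\epsilon$.
\end{proof}

The point of~\eqref{eq:rho} for scrambled nets is that $Q_j$ can be estimated from a few thin slabs of the cube. A scramble can therefore be rejected before we pay for its $n$ evaluations.

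\begin{theorem}\label{thm:rough}
There is a valid procedure with budget $n(1+3/m)$ such that, for all $1<\theta<2$ and $\sigma_0>0$,
\[
\e(W)\le2z\sigma_n+o(n^{-\theta/2})\quad\text{uniformly on }\cf(\theta,\sigma_0).
\]
\end{theorem}

\begin{proof}
Fix $\epsilon>0$ for now. Let $\Lambda=2^{\lceil\sqrt m\rceil}$, which is $n^{o(1)}$ and eventually exceeds every power of $m$, and let $K=\Lambda^4$. Run the pilot and put
\[
s_0^2=\frac{\hat\tau}{n\Lambda}+\frac{\Lambda^{8d+2}}{n^2}.
\]
Until the last step we condition on a pilot outcome in $\cg$. All bounds are uniform over such outcomes and over all integrands.

\emph{Blocks.} For each coordinate $j$, start with $K$ equal intervals. Repeatedly bisect any interval $I$ that is longer than $1/n$ and has $\hat\tau_j(I)>\hat\tau/K$. Fewer than $K$ intervals of each length are bisected, so at most $(m+1)K$ intervals result. Draw the preimages $\pi_j^{-1}(I)$ of these intervals under a nested uniform scramble, and call this information $\ct$. Given $\ct$, the restrictions of $\pi_j$ to those preimages are independent. They are the blocks of group $j$. There are $p=\tilde O(K)$ blocks in all.

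Each point depends on one block per group, so $\hat\mu$ is multi-additive. Given $\ct$, each point is uniform in one of the $\tilde O(K^d)$ boxes of the product partition. By (S1), the fraction of points in a dyadic box is within $2^t/n$ of its volume. Hence
\begin{equation}\label{eq:bias}
|\e(\hat\mu\mid\ct)-\mu|=\tilde O(K^d/n)=o(s_0).
\end{equation}

Resampling block $i=(j,I)$ moves only the points with $x_j\in I$, of which there are at most $n/K$. Since $\err(g)=0$ by (S1), we have $D_i\hat\mu=D_i\err(h1\{x_j\in I\})$. Every final interval has $\tau_j(I)\le2\hat\tau/K+\tilde O(1/n)$, either by~\eqref{eq:good} or because its length is $1/n$. Compute $\iota(\hat\mu)$ given $\ct$, and average over $\ct$. Lemma~\ref{lem:fourth} gives
\begin{equation}\label{eq:iota}
\e\,\iota(\hat\mu)=\tilde O(K)\Bigl(\frac{\hat\tau}{nK}+\frac1{n^2}\Bigr)^2=\tilde O(\Lambda^{-2})s_0^4.
\end{equation}

\emph{Estimating variances.} Let $G$ and $G'$ be functions of $p'\le p$ ordered independent blocks. Using one independent copy of $\omega$, let $\omega^{(i)}$ have block $i$ replaced and let $\omega^{[i]}$ have blocks $1,\dots,i$ replaced. Then, as in \cite{chat},
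\[
\cov(G,G')=\frac12\sum_{i=1}^{p'}\e\Bigl(\bigl(G(\omega)-G(\omega^{(i)})\bigr)\bigl(G'(\omega^{[i-1]})-G'(\omega^{[i]})\bigr)\Bigr).
\]
To see this, telescope $\e\bigl(G(\omega)(G'(\omega)-G'(\omega^{[p']}))\bigr)$ and exchange block $i$ with its copy in term $i$. For a uniformly random $i$, the product above times $p'/2$ is unbiased for the covariance. Its second moment is at most $(p/4)\sqrt{\iota(G)\iota(G')}$.

Taking $G=G'=\hat\mu$ estimates $V=\var(\hat\mu\mid\ct)$. Now let $Q_j$ be as in~\eqref{eq:rho} for $F=\hat\mu$. To estimate it at given $\omega_{\le j}$, draw fresh independent copies $\omega_j'$ and $\omega_j''$ and take
\[
G=\hat\mu(\omega_{\le j},\cdot)-\hat\mu(\omega_{<j},\omega_j',\cdot)\quad\text{and}\quad G'=\hat\mu(\omega_{\le j},\cdot)-\hat\mu(\omega_{<j},\omega_j'',\cdot)
\]
as functions of the later blocks. Their covariance has mean $Q_j$. No estimate is needed for $Q_d=0$.

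One draw of either estimate costs at most $8n/K$ evaluations. Its second moment, averaged over untilted $\omega$, is at most $4p\,\iota(\hat\mu)$. Let $\hat V$ and $\hat Q_j$ be the positive parts of averages of $\Lambda^3$ independent draws. By~\eqref{eq:iota},
\begin{equation}\label{eq:est}
\e|\hat V-V|+\sum_j\e|\hat Q_j-Q_j|=\tilde O(\Lambda^{-1/2})s_0^2=o(s_0^2).
\end{equation}

\emph{The interval.} Choose a smooth $\phi$ with $1\{|x|\le z+\epsilon\}\le\phi(x)\le1\{|x|\le z+2\epsilon\}$. Define $\epsilon'>0$ by $\Pr(|Z|\le z+\epsilon)=1-\alpha+2\epsilon'$. Apply Lemma~\ref{lem:tilt} with $R=1$ to a multiple of $\phi$ that lies in $\cc$. We get $\lambda_j$, $\eta_j$ and $\delta$ such that every $F$ allowed there has $|F|\le z+2\epsilon$ with tilted probability at least $1-\alpha+\epsilon'$.

Put $s^2=\hat V+s_0^2$. For $j=1,\dots,d$, propose $\omega_j$, compute a fresh $\hat Q_j$, and accept with probability $\eta_j+(1-\eta_j)\exp(-\lambda_j\hat Q_j/(2s^2))$. If $m$ proposals are rejected, keep the last. Evaluate $f$ on the resulting net and return
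\[
\hat\mu\pm(z+3\epsilon)s.
\]
The cost is at most $n+2n/m+8(1+dm)n/\Lambda$, which is within budget for large $m$.

\emph{Coverage.} Condition on $\ct$ and $s$, and let $F=(\hat\mu-\e(\hat\mu\mid\ct))/s$. By~\eqref{eq:iota} and~\eqref{eq:est}, $\|F\|\le1$ and $\iota(F)\le\delta$ with probability $1-o(1)$. The limit of $m$ proposals matters with probability at most $\sum_j(1-\eta_j)^m$. Without that limit the sampled $\omega$ has density $\prod_j\hat\rho_j/\e_j\hat\rho_j$, where $\hat\rho_j\in[\eta_j,1]$ is the acceptance probability given $\omega_{\le j}$. For the weights $\rho_j$ of $F$,
\[
\e|\hat\rho_j-\rho_j|\le\lambda_j\e|\hat Q_j-Q_j|/(2s_0^2)=o(1).
\]
All factors are bounded above and below, so the sampled and tilted laws have expected total variation distance $o(1)$. With~\eqref{eq:bias}, the coverage is at least $1-\alpha+\epsilon'-o(1)$.

Thus there is an $m_0(\epsilon)$, not depending on $f$, beyond which the noncoverage probability is at most $\alpha-1/n$ for every pilot outcome in $\cg$. Let $\epsilon=\epsilon_m\to0$ slowly enough that $m\ge m_0(\epsilon_m)$. Since $\Pr(\cg^c)\le n^{-10}$, the procedure is valid.

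\emph{Width.} We now average over the pilot too. The law of total variance gives $\e(V)\le\sigma_n^2$, and $\hat V\le p$ always. So~\eqref{eq:est} and Lemma~\ref{lem:pilot} give, for any $\theta>1$,
\begin{equation}\label{eq:s}
\e(s^2)\le\sigma_n^2+2\e(s_0^2)+O(n^{-9})=\sigma_n^2+o(n^{-\theta})+n^{-2+o(1)}
\end{equation}
uniformly on $\cf(\theta,\sigma_0)$. The last term is $o(n^{-\theta})$ when $\theta<2$. Jensen's inequality completes the proof.
\end{proof}

No other placement or weighting of the points improves on this constant over the class.

\begin{theorem}\label{thm:gauss}
Let $\theta>1$ and $\sigma_0>0$. For any valid procedures with budgets $N=(1+o(1))n$,
\[
\sup_{f\in\cf(\theta,\sigma_0)}\e(W)\ge(2z-o(1))\sigma_0n^{-\theta/2}.
\]
Consequently, for $1<\theta<2$ and $N=\lceil n(1+3/m)\rceil$,
\[
\inf_{\text{\rm valid procedures}}\ \sup_{f\in\cf(\theta,\sigma_0)}\e(W)\sim2z\sigma_0N^{-\theta/2}.
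\]
\end{theorem}

\begin{proof}
Put $T_\ell=\sigma_0^22^{-\ell(\theta-1)}$, $c_\ell=T_{\ell-1}-T_\ell$ and $r=\lceil m/2\rceil$. Fix $0<\epsilon<1$ and consider the Gaussian random function
\[
f(\bsx)=\frac12+(1-\epsilon)\sum_{\ell=r}^{2m}\sqrt{c_\ell}\,G_\ell(x_1).
\]
Here $G_r$ equals $\xi_{r,I}$ on each dyadic $I$ of length $2^{-r}$. For $\ell>r$, $G_\ell$ equals $\xi_{\ell,I}$ and $-\xi_{\ell,I}$ on the two halves of each dyadic $I$ of length $2^{1-\ell}$. The $\xi_{\ell,I}$ are independent standard normal variables.

With probability tending to $1$, all $|\xi_{\ell,I}|\le m$ and all $(1-\epsilon)\|G_\ell\|\le1$. Then $0\le f\le1$ for large $m$, and $\|f-P_kf\|^2\le\sum_{\ell>k}c_\ell=T_k$ for every $k\ge0$. By (S3) the scrambled first coordinates form a stratified sample, so $\sigma_{2^k}^2=2^{-k}\|f-P_kf\|^2$. Hence $f\in\cf(\theta,\sigma_0)$ with probability tending to $1$. When $f$ leaves $[0,1]$, we give the procedure clipped values.

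Next we bound the mean squared error of $1/2+\sum_iw_i(f(\bsx_i)-1/2)$ as an estimate of $\mu$, for any $N$ fixed points and real weights. Let $u_\ell$ equal $2^\ell\sum_iw_i1\{x_{i1}\in I\}$ on each dyadic $I$ of length $2^{-\ell}$. Put $\delta_\ell=\|u_\ell-1\|^2$ and $\gamma_\ell=2^{1-\ell}c_\ell$. Since $\|u_\ell-u_{\ell-1}\|^2=\delta_\ell-\delta_{\ell-1}$, that mean squared error is $(1-\epsilon)^2U$, where
\[
U=2^{-r}c_r\delta_r+\sum_{\ell=r+1}^{2m}\gamma_\ell(\delta_\ell-\delta_{\ell-1})\ge\sum_{\ell=r+1}^{2m}(\gamma_\ell-\gamma_{\ell+1})\delta_\ell.
\]
The inequality is summation by parts, using $2^{-r}c_r\ge\gamma_{r+1}$.

Suppose that $U\le\sigma_0^2n^{-\theta}$. Then $S=\sum_iw_i$ satisfies $(S-1)^2\le\delta_r\le2^rU/c_r\to0$. The function $u_\ell$ has integral $S$ and support of measure at most $N2^{-\ell}$. By the Cauchy--Schwarz inequality, for each fixed $k\ge1$,
\[
\delta_{m+k}\ge S^22^{m+k}/N-2S+1=2^k-1-o(1).
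\]
Each term of the series
\[
\sum_{k\ge1}(\gamma_{m+k}-\gamma_{m+k+1})(2^k-1)=\sum_{k\ge1}2^{k-1}\gamma_{m+k}=T_m/n=\sigma_0^2n^{-\theta}
\]
is a fixed positive multiple of $n^{-\theta}$. Truncating it shows that $U\ge(1-o(1))\sigma_0^2n^{-\theta}$, uniformly over points and weights.

Now condition on the seed and on the unclipped values, one at a time. The posterior law of $\mu$ is Gaussian. Its variance is the least mean squared error above for the points actually chosen, so its standard deviation is at least $s_*=(1-\epsilon-o(1))\sigma_0n^{-\theta/2}$. The posterior probability of $[A,B]$ is thus at most $2\Phi(W/(2s_*))-1$, a bounded, increasing and concave function of $W\ge0$. Let $\bar W$ be the supremum in the theorem. Validity and Jensen's inequality give
\[
1-\alpha\le2\Phi\bigl(\bar W/(2s_*)\bigr)-1+o(1).
\]
Letting $\epsilon\to0$ proves the lower bound. Theorem~\ref{thm:rough} supplies the matching upper bound.
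\end{proof}

The user need not know on which side of $2$ the exponent lies.

\begin{corollary}
For $N=\lceil n(1+3/m)\rceil$ there is a single valid procedure that satisfies the bound of Theorem~\ref{thm:rough} for $1<\theta<2$, and has $\e(W)\le(\kappa(f)L+o(1))/N$ under the conditions of Theorem~\ref{thm:smooth}.
\end{corollary}

\begin{proof}
Run the pilot. If $\hat\tau\le1/n$, continue as in Theorem~\ref{thm:smooth} with $\alpha-1/n$ in place of $\alpha$. Otherwise continue as in Theorem~\ref{thm:rough}. Clip the endpoints to $[0,1]$. On $\cg$ the conditional noncoverage probability is at most $\alpha-1/n$, which gives validity.

Let $\theta<2$. On $\cg$, the first branch is taken only if $\tau=\tilde O(1/n)$. By~\eqref{eq:ends}, it then adds only $\tilde O(1/n)$ to the expected width. Let $\theta>2$. The second branch has probability at most $n\e(\tau)=O(n^{-\zeta})$ for some $\zeta>0$. By~\eqref{eq:s} and the Cauchy--Schwarz inequality, it adds $o(1/n)$.
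\end{proof}

Relative to the Bennett oracle of \cite{jhos}, the widths shrink by a factor of order $N^{-\theta(\theta-1)/(2\theta+2)}$ for $1<\theta<2$ and of order $N^{-1/(\theta+1)}$ for $\theta>2$.

\section{Evaluations for two integrands}\label{sec:examples}

We take $\alpha=0.05$ and the two integrands with known RQMC variance in \cite{jhos}. Our figures are leading terms of the asymptotic widths, not simulation results.

The function $f(x)=xe^{x-1}$ has $\theta=3$, and the oracle width reported in \cite{jhos} is about $4.19N^{-3/4}$. The set $S$ in the proof of Theorem~\ref{thm:spike}(b) is approximately $[0,0.61]$, which gives $\kappa(f)\approx1.50$. Theorem~\ref{thm:smooth} yields a width of about $4.50/N$. Because $f$ ranges over all of $[0,1]$, a design with marginally uniform points needs $u+v\ge2L\approx5.99$.

The function $f(x)=1\{x<1/3\}$ has $\theta=2$ and an oracle width of about $4.83N^{-2/3}$. Our general pilot gives $\tilde O(1/N)$. The proof of Theorem~\ref{thm:smooth} allows any way of choosing $g$, and fitting a single step by bisection gives $\tau\le N^{-4}$ here with $O(\log N)$ evaluations. The resulting procedure is still valid for all integrands. For this one $\kappa(f)=1+2\sqrt2/3$, and the width is about $5.82/N$.

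\section{Discussion}\label{sec:discussion}

For $1<\theta<2$, guaranteed coverage is asymptotically free. The width is no more than we would get by knowing $\sigma_n$ and assuming normality, and over the class it cannot be reduced. For $\theta>2$ the RQMC variance drops out of the leading term, and what remains is the cost of ruling out an unseen spike.

Our procedures choose their own points, so they cannot be applied to an existing set of replicates as the intervals in \cite{jhos} can. The one in Theorem~\ref{thm:smooth} has explicit endpoints. The one in Theorem~\ref{thm:rough} identifies the optimal constant, but its thresholds $m_0(\epsilon)$ are far too large for practical use.

Three constants remain undetermined. At $\theta=2$ the minimax width lies between $\Omega(1/N)$ and $\tilde O(1/N)$. For $1<\theta<2$, monotonicity in the budget gives the rate $N^{-\theta/2}$ at every $N$, but we have the constant only near powers of two. For $\theta>2$ and fixed $\alpha$, our constant is exact in the sense of Theorem~\ref{thm:spike}(a), while for expected width Theorem~\ref{thm:spike}(b) leaves a relative gap of order $(\log L)/L$.

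\end{document}
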